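\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox}
\usepackage[colorlinks=true,linkcolor=violet,citecolor=violet]{hyperref}

\newtcolorbox{resbox}{colback=white,colframe=blue!45!white,boxrule=1pt}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\SMF}{SMF}
\DeclareMathOperator{\SpectRe}{SpectRe}
\DeclareMathOperator{\RePHINE}{RePHINE}
\DeclareMathOperator{\MGP}{MGP}
\DeclareMathOperator{\Bott}{Bott}
\DeclareMathOperator{\Desc}{Desc}
\DeclareMathOperator{\gap}{gap}

\title{Globally Stable Spectral Persistence on Graphs}
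\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persistence diagrams decorated with colors and Laplacian spectra are expressive features for graph neural networks (GNNs). However, the SpectRe diagram of Ji, Souza and Garg is only locally stable. We introduce the spectral merge forest, a descriptor that uses the same eigendecompositions as SpectRe, is strictly more expressive, and is $1$-Lipschitz in the filtration on every graph, with no injectivity or closeness assumption. Its metric is computable in polynomial time, and locally it equals the size of the smallest perturbation that makes two forests coincide. A variant with the same stability is also strictly more expressive than the recent message-passing graph persistence. A new descriptor is necessary: we show that neither SpectRe nor RePHINE is continuous in any metric. In particular, the published global stability theorem for RePHINE is false. Finally, we give a Lipschitz network layer that embeds the forests of all graphs with $|V|+|E|\le N$ injectively in $\R^{2N+1}$.
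\end{abstract}

\section{Introduction}

Message-passing GNNs are the standard models for learning on graphs, but they separate no more graphs than the Weisfeiler--Leman test (1-WL) \cite{xu,morris}. Persistent homology (PH) supplies some of the missing information by following components and cycles along a filtration, which can be learned together with the network \cite{horn}. A learned filtration changes at every training step, so the descriptor should depend on it in a controlled way. For ordinary PH this is guaranteed by the bottleneck stability theorem \cite{ceh}.

Recent descriptors gain expressivity by decorating the persistence pairs. RePHINE \cite{rephine} adds vertex and edge values. Ji, Souza and Garg \cite{spectre} add the Laplacian spectrum of the component in which each event occurs. They prove that the resulting descriptor, SpectRe, is strictly more expressive than RePHINE and is stable near injective filtrations. They also show that it can jump when two edge values meet. More recently, Franco et al.\ \cite{mgp} proposed message-passing graph persistence (MGP), which attaches node embeddings to the pairs and is also strictly more expressive than RePHINE. We ask whether all this expressive power is compatible with global stability.

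We show that it is. Instead of attaching a spectrum to an event, we attach it to the time interval during which the component exists unchanged, and we record how these components are nested. The result is the \emph{spectral merge forest} (SMF). Our main result, Theorems~\ref{thm:expr} and~\ref{thm:stable}, strengthens both the expressivity theorem and the stability theorem for SpectRe: SMF is strictly more expressive than SpectRe, and
\[
\delta\big(\SMF(G,f),\SMF(G,g)\big)\le\max\{\|f_v-g_v\|_\infty,\ \|f_e-g_e\|_\infty\}
\]
for all graphs $G$ and all filtrations $f,g$. The same bound holds for a variant $\SMF^+$ that is strictly more expressive than SpectRe and MGP combined. The metric $\delta$ matches only components with identical spectra, and it is locally the largest metric for which the bound holds.

One might hope to keep SpectRe and only change its metric. We characterize the order-based descriptors that admit a stable metric, and find that SpectRe is not one of them. Neither is RePHINE, contrary to \cite[Theorem 4.4]{spectre}. We also settle a point left open after \cite[Proposition 3.4]{spectre}: without the bookkeeping assumption made there, the persistent Laplacian variant $\Phi$ of SpectRe is strictly more expressive than SpectRe.

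\begin{table}[t]
\centering
\caption{Summary of results.}\label{tab:overview}
\begin{tabular}{ll}
\toprule
\textbf{Expressive power (Section~\ref{sec:forest})}\\
\quad Construction of $\SMF$ and $\SMF^+$ & Definition~\ref{def:smf}\\
\quad $\SMF\succ\Phi\succ\SpectRe$ and $\SMF^+\succ\MGP$ & Theorem~\ref{thm:expr}\\
\midrule
\textbf{Stability (Section~\ref{sec:stability})}\\
\quad Criterion for the existence of a stable metric & Theorem~\ref{thm:criterion}\\
\quad RePHINE and SpectRe are discontinuous in every metric & Theorem~\ref{thm:nogo}\\
\quad $\SMF$ and $\SMF^+$ are globally stable under $\delta$ & Theorem~\ref{thm:stable}\\
\quad The stability bound has an exact local converse & Theorem~\ref{thm:inverse}\\
\midrule
\textbf{Integration with GNNs (Section~\ref{sec:gnn})}\\
\quad A Lipschitz and injective vectorization of $\SMF$ & Theorem~\ref{thm:vector}\\
\bottomrule
\end{tabular}
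\end{table}

Several of our ingredients have precedents. Interleaving-type stability is known for persistent Laplacians \cite{mww,llw}, and Jung et al.\ \cite{jung} vectorize scalar signatures of these operators. Those works concern the Laplacian of the whole complex and do not treat the coupling of spectra with vertex colors. The intervals we use are an instance of steady persistence \cite{bft}, and their stability as an unstructured barcode falls under the theory of convex features \cite{gazull}. That barcode does not determine SpectRe, which is why we keep the nesting. Merge trees, also with homological decorations, have stable interleaving distances \cite{mbw,dmt}, but interleaving merge trees optimally is NP-hard \cite{agarwal}. We use recursive matchings instead, in the spirit of the Tree Mover's Distance \cite{tmd}. Our local converse is analogous to results on local equivalence, intrinsic metrics and universality for Reeb graphs and merge trees \cite{co,bg,blm}.

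Table~\ref{tab:overview} lists our results. The proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}

We work in the setting of \cite{spectre}. A graph $G=(V,E,c,X)$ is finite, simple and nonempty, with a coloring $c:V\to X$ by a finite set $X$ common to all graphs under comparison. We write $\rho(G)$ for the multiset of non-zero eigenvalues of its Laplacian. If $C$ is connected, then
\begin{equation}\label{eq:size}
|V(C)|=|\rho(C)|+1,\qquad |E(C)|=\tfrac12\textstyle\sum_{\lambda\in\rho(C)}\lambda .
\end{equation}
We use the conventions $\min\emptyset=\infty$, $\max\emptyset=0$ and $|\infty-\infty|=0$.

\begin{definition}
A \textbf{filtration} is a pair $f=(f_v,f_e)$, where $f_v:X\to\R$ and $f_e:X\times X\to\R_{>0}$ is symmetric. It gives each vertex $u$ and each edge $uu'$ of $G$ the values
\[
\alpha(u)=f_v(c(u)),\qquad F(uu')=f_e(c(u),c(u')),\qquad \gamma(u)=\min_{u'\sim u}F(uu').
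\]
For $t\in[0,\infty]$, the graph $G_t$ consists of all vertices and the edges with $F\le t$. We put $\|f-g\|=\max\{\|f_v-g_v\|_\infty,\|f_e-g_e\|_\infty\}$.
\end{definition}

We add a subscript $f$ when the filtration is not clear from context. A \textbf{descriptor} $D$ assigns to $(G,f)$ an object that is invariant under color-preserving isomorphisms and depends on $f$ only through $\alpha$ and $F$.

\subsection{RePHINE and SpectRe}

Represent each component of $G_t$ by a vertex that minimizes $(\alpha,-\gamma)$ lexicographically. When components merge, one such representative survives and the others die.

\begin{definition}[\cite{rephine,spectre}]
The multiset $\RePHINE(G,f)$ contains $(0,t,\alpha(u),\gamma(u))$ for each vertex $u$, where $t\le\infty$ is its death time. It also contains $(1,t,0,0)$ for each independent cycle created at time $t$. The multiset $\SpectRe(G,f)$ appends $\rho(C)$ to each tuple, where $C$ is the component of $G_t$ containing the vertex or cycle.
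\end{definition}

The variant $\Phi(G,f)$ of \cite[Proposition 3.4]{spectre} appends instead the spectra of the persistent Laplacians \cite{wnw} of the filtration restricted to $C$. By \cite[Appendix B]{spectre}, these carry the same information as the sequence $\rho(C_0),\dots,\rho(C_m)$, where the \emph{stages} $C_0\subsetneq\dots\subsetneq C_m=C$ are the distinct graphs $C\cap G_s$. We use this description of $\Phi$.

\subsection{Message-Passing Graph Persistence}

The descriptor $\MGP$ \cite{mgp} depends on $f_e$ and on message-passing functions $\Theta$. A vertex enters with its first edge, or at time $0$ if it is isolated, and its initial embedding depends on its color. At each critical value, one round of message passing is run on the current subgraph. At a merge, a representative with the least final embedding survives. Each vertex records its entry time, its death time, and its embedding at death (the final one if it survives). Each cycle records its creation time. As in \cite{mgp}, we consider those $\Theta$ for which the result does not depend on how ties are broken.

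\section{Spectral Merge Forests}\label{sec:forest}

We first construct the descriptor and then compare it with those above.

\subsection{Lifetimes of Components}

Let $C$ be a connected subgraph of $G$, not necessarily induced. Let $\partial C$ be the set of edges of $G$ that are not in $C$ and have at least one endpoint in $C$. Define
\begin{equation}\label{eq:bd}
b(C)=\max_{e\in E(C)}F(e),\qquad d(C)=\min_{e\in\partial C}F(e).
\end{equation}
For finite $t\ge0$, the subgraph $C$ is a component of $G_t$ exactly when $b(C)\le t<d(C)$. We call $C$ a \textbf{node} if $b(C)<d(C)$.

\begin{lemma}\label{lem:forest}
Ordered by inclusion, the nodes form a rooted forest with at most $|V|+|E|$ elements. The leaves are the vertices of $G$. The roots are the components of $G$, that is, the nodes with $d=\infty$. The children of a non-leaf node $C$ are exactly the nodes $D\subsetneq C$ with $d(D)=b(C)$, and their vertex sets partition $V(C)$.
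\end{lemma}

\begin{definition}\label{def:smf}
The \textbf{spectral merge forest} $\SMF(G,f)$ is the isomorphism class of this forest with each node labeled by
\[
\big(b(C),\,d(C),\,\alpha(C),\,\rho(C)\big).
\]
Here $\alpha(C)=\alpha(u)$ for a leaf $C=\{u\}$, and $\alpha(C)=0$ otherwise. In $\SMF^+(G,f)$, each leaf $u$ also carries its computation trees
\[
U_0(u)=c(u),\qquad U_{k+1}(u)=\Big(U_k(u),\ \{\!\!\{(F(ua),U_k(a)):a\sim u\}\!\!\}\Big)\quad(k\ge0).
\]
\end{definition}

Both are descriptors, because an isomorphism of colored graphs preserves nodes, inclusions and labels. The spectra in $\SMF(G,f)$ are exactly those in $\SpectRe(G,f)$, so no further eigendecomposition is needed. Note also that $\gamma(u)=d(\{u\})$, so the parameter $\gamma$ is itself a death time.

\begin{example}
Color a $4$-cycle $R,R,B,B$ in cyclic order. Let $f_v(B)=1$ and $f_v(R)=2$, and let $f_e$ take the values $1,2,3$ on $RR,BB,RB$. The root has label $(3,\infty,0,\{2,2,4\})$. Its first child is $(1,3,0,\{2\})$, with two leaves $(0,1,2,\emptyset)$. Its second child is $(2,3,0,\{2\})$, with two leaves $(0,2,1,\emptyset)$.
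\end{example}

\subsection{Expressive Power}

We say that $D$ \textbf{determines} $D'$ if $D'(G,f)$ is a function of $D(G,f)$. We write $D\succ D'$ if, in addition, some pair of graphs is separated by $D$ for some $f$ and by $D'$ for no $f$. For $D'=\MGP$, both conditions are required for every $\Theta$. Thus $D$ loses nothing at any fixed filtration, and no choice of filtration lets $D'$ catch up.

\begin{resbox}
\begin{theorem}\label{thm:expr}
We have $\SMF\succ\Phi\succ\SpectRe$ and $\SMF^+\succ\MGP$. Moreover, there is a single pair of two-colored graphs that $\SMF$ separates, but that $\SpectRe$, $\Phi$, $\MGP$ and 1-WL do not separate for any choice of their parameters.
\end{theorem}
\end{resbox}

In that pair, the same component spectra occur at the same times in both graphs. The graphs differ in which of these components later merge with each other.

\section{Stability of Spectral Descriptors}\label{sec:stability}

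We allow metrics and pseudometrics to take the value $\infty$. A pseudometric $\delta'$ on the values of a descriptor $D$ is \textbf{stable} if $\delta'(D(G,f),D(G,g))\le\|f-g\|$ for all $G,f,g$.

\subsection{RePHINE and SpectRe Admit No Stable Metric}

Theorem 4.4 of \cite{spectre} states that the distance $d_B^R$ between $\RePHINE(G,f)$ and $\RePHINE(G,g)$ is at most $3\|f_e-g_e\|_\infty+\|f_v-g_v\|_\infty$. Here $d_B^R$ is a bottleneck distance in which matching two tuples costs $\max\{|b-b'|,|d-d'|\}+|\alpha-\alpha'|+|\gamma-\gamma'|$. This statement fails on three vertices.

\begin{example}\label{ex:false}
Color a path $R,R,B$, and let $f_e=g_e$ take the values $1,2,3$ on $RR,RB,BB$. For $0<\eps<1$, let $f_v(R)=g_v(B)=0$ and $f_v(B)=g_v(R)=\eps$. The two RePHINE diagrams are
\[
\{(0,1,0,1),(0,2,\eps,2),(0,\infty,0,1)\}\quad\text{and}\quad\{(0,1,\eps,1),(0,2,\eps,1),(0,\infty,0,2)\}.
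\]
The infinite tuples must be matched to each other, so the distance is at least $1$. The claimed bound is $\eps$.
\end{example}

The proof in \cite{spectre} interpolates between $f_v$ and $g_v$ and uses one pairing on each closed subinterval. At an endpoint where two values of $\alpha$ tie, however, the rule involving $\gamma$ can force a different survivor. Example~\ref{ex:false} also contradicts the last sentence of \cite[Theorem 4.5]{spectre}, which removes the locality condition on $f_v$. The local statement of that theorem is not affected.

The obstruction does not depend on the metric. For a pair $\varphi$ of non-decreasing maps $\varphi_v:\R\to\R$ and $\varphi_e:\R_{>0}\to\R_{>0}$, write $\varphi f=(\varphi_v\circ f_v,\varphi_e\circ f_e)$. Consider the implication
\begin{equation}\label{eq:ties}
D(G,f)=D(H,g)\ \Longrightarrow\ D(G,\varphi f)=D(H,\varphi g).
\end{equation}

\begin{definition}
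A descriptor $D$ is \textbf{ordinal} if \eqref{eq:ties} holds for all strictly increasing $\varphi$, and $x=D(G,f)$ determines the value sets $A_v(x)=\alpha(V)$ and $A_e(x)=F(E)$. In that case $\gap(x)$ denotes the least distance between two distinct elements of $A_v(x)$ or two distinct elements of $A_e(x)$.
\end{definition}

RePHINE, SpectRe, $\SMF$ and $\SMF^+$ are ordinal. Indeed, every vertex and edge value appears in them, and a strictly increasing $\varphi$ only renames these values.

\begin{resbox}
\begin{theorem}\label{thm:criterion}
For an ordinal descriptor $D$, the following are equivalent.
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item Some Hausdorff topology on the values of $D$ makes $f\mapsto D(G,f)$ continuous for every $G$.
\item Implication \eqref{eq:ties} holds for all non-decreasing $\varphi$.
\item There is a stable metric on the values of $D$.
\end{enumerate}
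\end{theorem}
\end{resbox}

In words, a stable descriptor must contain enough information to predict its own value after ties are created. RePHINE and SpectRe fail this test, even on one fixed graph.

\begin{resbox}
\begin{theorem}\label{thm:nogo}
Let $P_n$ be the path on $n$ vertices with distinct colors. No Hausdorff topology on diagrams makes $f\mapsto\RePHINE(P_6,f)$ continuous. The same holds for $f\mapsto\SpectRe(P_5,f)$.
\end{theorem}
\end{resbox}

Hence every descriptor that determines SpectRe and has a stable metric must carry strictly more information than SpectRe.

\subsection{Global Stability of Spectral Merge Forests}

Let $\Desc(C)$ be the set of all proper descendants of a node $C$. The cost of leaving $C$ unmatched is $w(C)=\infty$ if $C$ is a leaf, and $w(C)=(d(C)-b(C))/2$ otherwise.

\begin{definition}\label{def:delta}
For sets of nodes $\mathcal A$ and $\mathcal B$, the cost of a partial matching is the largest of the numbers $\delta(C,C')$ over matched pairs and $w(C)$ over unmatched nodes of either set. Let $\Bott(\mathcal A,\mathcal B)$ be the least such cost. The node distance $\delta$ is defined recursively. It is $\infty$ if $\rho(C)\ne\rho(C')$, and otherwise
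\[
\delta(C,C')=\max\big\{|b(C)-b(C')|,\ |d(C)-d(C')|,\ |\alpha(C)-\alpha(C')|,\ \Bott(\Desc(C),\Desc(C'))\big\}.
\]
The \textbf{nested bottleneck distance} $\delta(x,y)$ between two forests is $\Bott$ of their node sets.

For $\SMF^+$, the maximum for two leaves $u,u'$ also includes $\eta(u,u')=\sup_k\eta_k(u,u')$. Here $\eta_0$ is $0$ if the colors agree and $\infty$ otherwise, and
\[
\eta_{k+1}(u,u')=\max\Big\{\eta_k(u,u'),\ \min_\pi\max_{a\sim u}\max\big\{|F(ua)-F(u'\pi(a))|,\ \eta_k(a,\pi(a))\big\}\Big\},
\]
where $\pi$ ranges over the bijections from the neighbors of $u$ to those of $u'$.
\end{definition}

We match all descendants, and not only children, because a small perturbation can insert short-lived nodes between a node and its children.

\begin{proposition}\label{prop:metric}
For both $\SMF$ and $\SMF^+$, $\delta$ is a metric. Given two filtered graphs, it can be computed with polynomially many arithmetic operations and comparisons.
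\end{proposition}

In the rest of this section, $T$ denotes either $\SMF$ or $\SMF^+$.

\begin{resbox}
\begin{theorem}\label{thm:stable}
For every graph $G$ and all filtrations $f,g$,
\[
\delta\big(T(G,f),T(G,g)\big)\le\|f-g\|.
\]
The constant $1$ is optimal for every $G$.
\end{theorem}
\end{resbox}

\begin{example}
SpectRe jumps on the path $R,B,B,R$ when $f_e(R,B)=1$ and $f_e(B,B)$ moves from $1$ to $1-\eps$ \cite[Example 4.6]{spectre}. In the forest, two leaves die $\eps$ earlier and one new node $(1-\eps,1,0,\{2\})$ appears. Leaving this node unmatched costs $\eps/2$, and $\delta=\eps$.
\end{example}

An upper bound says little if the metric is too small. The next theorem shows that nearby forests are close only when a correspondingly small perturbation makes them equal. It applies to two different graphs, and $f$ may have ties.

\begin{resbox}
\begin{theorem}\label{thm:inverse}
Let $x=T(G,f)$ and $y=T(H,g)$. If $\delta(x,y)<\gap(x)/2$, then
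\[
\delta(x,y)=\min\big\{\|g-g'\|:\ T(H,g')=x\big\}.
\]
\end{theorem}
\end{resbox}

\begin{corollary}\label{cor:universal}
\begin{enumerate}[label=(\alph*),noitemsep]
\item Every stable pseudometric $\delta'$ on the values of $T$ satisfies $\delta'(x,y)\le\delta(x,y)$ whenever $\delta(x,y)<\gap(x)/2$. The path metric induced by $\delta$ is the largest stable pseudometric.
\item Suppose that distinct values of $f_v$ differ by at least $\sigma$, and likewise for $f_e$. If $T(G,f)\ne T(H,f)$, then $\delta(T(G,f),T(H,f))\ge\sigma/2$. In particular, this holds whenever SpectRe separates $G$ and $H$ at $f$.
\end{enumerate}
\end{corollary}

The proofs in this subsection use only that $\rho(C)$ is an isomorphism invariant determining $|V(C)|$ and $|E(C)|$. They therefore also cover cheaper labels, such as these two numbers together with the largest eigenvalue.

\section{Integration with GNNs}\label{sec:gnn}

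By Theorem~\ref{thm:nogo}, every vectorization of SpectRe is either discontinuous in $f$ or identifies distinct diagrams. For $\SMF$ we can avoid both defects. In this section all filtration values lie in $(0,1)$, as they do when they are produced by a sigmoid.

For a node $C$, put $\bar d(C)=\min\{d(C),1\}$, $\ell(C)=\bar d(C)-b(C)$ and $z(C)=(b(C),\bar d(C),\alpha(C))\in[0,1]^3$. Given a map $\psi$ with values in $\R^k$, compute from the leaves upward
\begin{equation}\label{eq:layer}
s(C)=\sum_{D\text{ child of }C}h(D),\qquad h(C)=s(C)+\ell(C)\,\psi\big(z(C),s(C),\rho(C)\big).
\end{equation}
The output $r(G,f)$ is the sum of $h(C)$ over the roots. It takes at most $|V|+|E|$ evaluations of $\psi$, and it can be concatenated with the graph embedding of a GNN. As in persistence images \cite{adams}, the weight $\ell$ suppresses short-lived features.

We give $\R^k$ the maximum norm and assume
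\begin{equation}\label{eq:psi}
\|\psi\|\le M,\qquad \|\psi(z,s,\rho)-\psi(z',s',\rho)\|\le L\big(\|z-z'\|_1+\|s-s'\|\big).
\end{equation}
The dependence on $\rho$ is arbitrary, so any encoder of spectra may be used.

\begin{resbox}
\begin{theorem}\label{thm:vector}
\begin{enumerate}[label=(\alph*),noitemsep]
\item Under \eqref{eq:psi}, for all $G,f,g$,
\[
\|r(G,f)-r(G,g)\|\le \exp(L)\Big(L\sum_{u\in V}|\alpha_f(u)-\alpha_g(u)|+3(L+M)\sum_{e\in E}|F_f(e)-F_g(e)|\Big).
\]
\item For every $N$ there is a $\psi$ with $k=2N+1$ and $L=M=1$ such that, for all graphs $G,H$ with $|V|+|E|\le N$ and all $f,g$,
\[
r(G,f)=r(H,g)\iff\SMF(G,f)=\SMF(H,g).
\]
\end{enumerate}
\end{theorem}
\end{resbox}

The constants in (a) do not depend on the graph or on the depth of the forest. When enough colors are available, the dimension in (b) is optimal up to a factor of about two. Indeed, take a graph with distinct colors and a vector $(\alpha,F)$ with distinct entries. Near this vector, the SpectRe diagram determines $(\alpha,F)$. By invariance of domain, a continuous map to $\R^k$ that determines SpectRe needs $k\ge|V|+|E|$.

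\medskip
\noindent\textbf{Limitations.} Our results are theoretical, and we report no experiments. The forest inherits the cost of SpectRe's eigendecompositions. It cannot separate connected cospectral graphs of a single color, and $\SMF^+$ also fails if these graphs are regular. The radius in Theorem~\ref{thm:inverse} is small when distinct filtration values are close together. Theorem~\ref{thm:vector}(b) gives injectivity but no lower Lipschitz bound.

\section{Conclusion}

SpectRe and RePHINE cannot be made globally stable by any choice of metric. Arranging the same spectra in a merge forest gives a strictly more expressive descriptor that is globally $1$-Lipschitz, satisfies an exact local converse, and has a Lipschitz injective vectorization. Adding computation trees at the leaves preserves the stability theorem and its converse, and subsumes MGP as well. Whether this stability improves training in practice remains to be tested.

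{\small
\begin{thebibliography}{99}
\bibitem{adams} H.~Adams et al. Persistence images: a stable vector representation of persistent homology. \emph{JMLR} 18(8), 2017.
\bibitem{agarwal} P.~K. Agarwal, K.~Fox, A.~Nath, A.~Sidiropoulos, Y.~Wang. Computing the Gromov--Hausdorff distance for metric trees. \emph{ACM Trans. Algorithms} 14(2), 2018.
\bibitem{blm} U.~Bauer, C.~Landi, F.~M\'emoli. The Reeb graph edit distance is universal. \emph{Found. Comput. Math.} 21, 2021.
\bibitem{bg} D.~Beers, G.~Grindstaff. Intrinsic bottleneck distance for merge trees. arXiv:2509.02755.
\bibitem{bft} M.~G. Bergomi, M.~Ferri, A.~Tavaglione. Steady and ranging sets in graph persistence. arXiv:2009.06897.
\bibitem{bcr} J.~Bochnak, M.~Coste, M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{co} M.~Carri\`ere, S.~Oudot. Local equivalence and intrinsic metrics between Reeb graphs. \emph{SoCG}, 2017.
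\bibitem{tmd} C.-Y. Chuang, S.~Jegelka. Tree Mover's Distance: bridging graph metrics and stability of graph neural networks. \emph{NeurIPS}, 2022.
\bibitem{ceh} D.~Cohen-Steiner, H.~Edelsbrunner, J.~Harer. Stability of persistence diagrams. \emph{Discrete Comput. Geom.} 37, 2007.
\bibitem{vineyard} D.~Cohen-Steiner, H.~Edelsbrunner, D.~Morozov. Vines and vineyards by updating persistence in linear time. \emph{SoCG}, 2006.
\bibitem{dmt} J.~Curry, H.~Hang, W.~Mio, T.~Needham, O.~B. Okutan. Decorated merge trees for persistent topology. arXiv:2103.15804.
\bibitem{dg} N.~Dym, S.~J. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.
\bibitem{mgp} J.~L. Franco, A.~Q. Moura, M.~Ponti, A.~Souza. Message-passing graph persistence. arXiv:2611.06801, 2026.
\bibitem{gazull} Y.-S. Gazull. Stability and extension of steady and ranging persistence. arXiv:2506.07911.
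\bibitem{horn} M.~Horn, E.~De Brouwer, M.~Moor, Y.~Moreau, B.~Rieck, K.~Borgwardt. Topological graph neural networks. \emph{ICLR}, 2022.
\bibitem{rephine} J.~Immonen, A.~H. Souza, V.~Garg. Going beyond persistent homology using persistent homology. \emph{NeurIPS}, 2023.
\bibitem{spectre} M.~Ji, A.~H. Souza, V.~Garg. Graph persistence goes spectral. \emph{NeurIPS}, 2025. arXiv:2506.06571.
\bibitem{jung} I.~Jung, W.~Kang, H.~Park. Stable vectorization of persistent Laplacians via spectral descriptors. arXiv:2512.05463.
\bibitem{llw} J.~Liu, J.~Li, J.~Wu. The algebraic stability for persistent Laplacians. arXiv:2302.03902.
\bibitem{mww} F.~M\'emoli, Z.~Wan, Y.~Wang. Persistent Laplacians: properties, algorithms and implications. \emph{SIAM J. Math. Data Sci.} 4(2), 2022.
\bibitem{merris} R.~Merris. Laplacian graph eigenvectors. \emph{Linear Algebra Appl.} 278, 1998.
\bibitem{mbw} D.~Morozov, K.~Beketayev, G.~Weber. Interleaving distance between merge trees. \emph{TopoInVis}, 2013.
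\bibitem{morris} C.~Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. \emph{AAAI}, 2019.
\bibitem{st} P.~Skraba, K.~Turner. Wasserstein stability for persistence diagrams. arXiv:2006.16824.
\bibitem{wnw} R.~Wang, D.~D. Nguyen, G.-W. Wei. Persistent spectral graph. \emph{Int. J. Numer. Methods Biomed. Eng.} 36(9), 2020.
\bibitem{xu} K.~Xu, W.~Hu, J.~Leskovec, S.~Jegelka. How powerful are graph neural networks? \emph{ICLR}, 2019.
\end{thebibliography}
}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:forest}}

\begin{proof}[Proof of Lemma~\ref{lem:forest}]
Nodes are components of the nested graphs $G_t$, so any two are nested or vertex-disjoint. The minimal ones are the components of $G_0$, which are the vertices. The maximal ones are the components of $G$, which are the connected subgraphs with $\partial C=\emptyset$.

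Let $C$ be a non-leaf node. A node $D\subsetneq C$ is not a component at any time $t\ge b(C)$, so $d(D)\le b(C)$. Choose $0\le t<b(C)$ with no edge value in $(t,b(C))$. The components of $G_t$ that meet $C$ are proper subgraphs of $C$, partition $V(C)$, and contain every node $D\subsetneq C$. So they are the children of $C$, and they die at time $b(C)$. A node strictly below a child $D$ dies no later than $b(D)<b(C)$.

Finally, each non-leaf node $C$ contains an edge of value $b(C)$, and $C$ is the smallest node containing that edge. Hence there are at most $|E|$ non-leaf nodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expr}]
\textbf{1. $\SMF$ determines $\Phi$, which determines SpectRe.}
A leaf label gives $\alpha(u)$ and $\gamma(u)=d(\{u\})$. For a node $C$, let $\mu(C)$ be the pair $(\alpha,\gamma)$ that minimizes $(\alpha,-\gamma)$ over the leaves of its subtree. This is the pair carried by the representative of $C$. By Lemma~\ref{lem:forest}, $\SpectRe(G,f)$ consists of the following tuples.
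\begin{itemize}[noitemsep]
\item A non-leaf node $C$ with children $D_1,\dots,D_j$ gives $(0,b(C),\mu,\rho(C))$ for each $\mu$ in the multiset $\{\!\!\{\mu(D_1),\dots,\mu(D_j)\}\!\!\}$ with one copy of $\mu(C)$ removed.
\item The same node gives $|E(C)|-\sum_i|E(D_i)|-j+1$ copies of $(1,b(C),0,0,\rho(C))$.
\item A root $C$ gives $(0,\infty,\mu(C),\rho(C))$.
\end{itemize}
By \eqref{eq:size}, all of these can be read from the forest. For $s\le b(C)$, the stage $C\cap G_s$ is the disjoint union of the nodes $D\subseteq C$ with $b(D)\le s<d(D)$, and its spectrum is the union of theirs. So the forest determines $\Phi$. Keeping only the last stage recovers SpectRe from $\Phi$.

\smallskip
\textbf{2. $\SMF^+$ determines MGP.}
Fix $\Theta$. The forest gives the list of critical values and the entry time of each vertex. Given this list, the embedding of $u$ after step $i$ is a function of $U_i(u)$. This follows by induction on $i$, because $U_i(u)$ specifies $U_{i-1}(u)$, the values of the edges at $u$, and the trees $U_{i-1}$ at their other ends, including all colors. So every embedding of every leaf is known. We can now select representatives by their final embeddings and list the deaths and cycles as in Step 1. This reconstruction uses $\rho(C)$ only through $|E(C)|$.

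\smallskip
The remaining steps use two colors, red and blue, and no edge joins two blue vertices. Put $p=f_e(R,R)$ and $q=f_e(R,B)$.

\smallskip
\textbf{3. A pair separated by $\Phi$ but not by SpectRe.}
The \emph{fork} is $K_{1,3}$ with one edge subdivided, and the \emph{banner} is a $4$-cycle with one pendant edge. Each arises in two ways by adding a blue vertex to a red graph. Starting from a red path $u_1u_2u_3u_4$, join the blue vertex to $u_2$ for the fork, or to $u_2$ and $u_4$ for the banner. Starting from a red star $K_{1,3}$, join it to one leaf for the fork, or to two leaves for the banner. Let
\begin{align*}
G&=(\text{fork from the path})\sqcup(\text{banner from the star}),\\
H&=(\text{fork from the star})\sqcup(\text{banner from the path}).
\end{align*}
If $q=p$, each root has four red leaves and one blue leaf as its children. If $q<p$, the children of the fork are a red--blue edge and three red leaves, and the children of the banner are a red--blue--red path and two red leaves. In both cases $G$ and $H$ have the same forest, and hence the same SpectRe diagram.

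If $p<q$, the nodes born at time $p$ are a red path and a red star in both graphs, and all red vertices have $\gamma=p$. Each root has two children: a blue leaf with $\gamma=q$, and a red tree with three edges and $\mu=(f_v(R),p)$. The roots are a fork and a banner in both graphs. By the list in Step 1, the SpectRe diagrams agree again.

For $p<q$, consider the infinite tuple of $\Phi$ whose last stage has four edges, namely that of the fork. Its middle stage has spectrum $\{2-\sqrt2,2,2+\sqrt2\}$ in $G$ and $\{1,1,4\}$ in $H$. So $\Phi$ separates the pair.

\smallskip
\textbf{4. A pair separated by $\SMF$ but not by $\Phi$, MGP or 1-WL.}
We use the join formula \cite{merris}. If $Y$ and $Y'$ have $n$ and $n'$ vertices and Laplacian eigenvalues $0=\lambda_1\le\dots\le\lambda_n$ and $0=\lambda'_1\le\dots\le\lambda'_{n'}$, then the non-zero eigenvalues of their join $Y\vee Y'$ are
\[
n+n',\qquad \lambda_i+n'\ \ (i\ge2),\qquad \lambda'_i+n\ \ (i\ge2).
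\]
Let $Y$ be a $6$-cycle and $Y'$ the disjoint union of two triangles. Their spectra are $\{0,1,1,3,3,4\}$ and $\{0,0,3,3,3,3\}$. The graphs $J_1=Y\vee Y$, $J_2=Y'\vee Y'$ and $J_3=Y\vee Y'$ are connected and $8$-regular on $12$ vertices. With $S=\{7,7,9,9,10\}$ and $S'=\{6,9,9,9,9\}$,
\[
\rho(J_1)=\{12\}\sqcup S\sqcup S,\qquad \rho(J_2)=\{12\}\sqcup S'\sqcup S',\qquad \rho(J_3)=\{12\}\sqcup S\sqcup S'.
\]
So $P=J_1\sqcup J_2$ and $Q=J_3\sqcup J_3$ are cospectral. Let $\operatorname{cone}(Z)$ be the join of a red copy of $Z$ with one blue vertex, and put
\[
G=\operatorname{cone}(P)\sqcup\operatorname{cone}(Q\sqcup K_1),\qquad H=\operatorname{cone}(Q)\sqcup\operatorname{cone}(P\sqcup K_1).
\]
By the join formula, the two cones on $25$ vertices are cospectral, and so are the two on $26$ vertices.

If $p<q$, the root with $25$ vertices has a child with spectrum $\rho(J_1)$ in $G$ but not in $H$. So $\SMF$, and therefore $\SMF^+$, separates the pair.

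Next consider $\Phi$. If $q\le p$, the nodes are the vertices, the two cones and, when $q<p$, their spanning stars centered at the blue vertices. The two spectral merge forests are then equal, so $\Phi$ agrees. If $p<q$, the nodes born at time $p$ are $J_1,J_2,J_3,J_3$ in both graphs, with identical leaf labels, and they give the same tuples. Roots of equal size have the same multiset of pairs $\mu(D)$ over their children $D$, the same edge counts, and cospectral stages. So they too give the same tuples. Hence $\Phi$ and SpectRe agree for every $f$.

Finally, divide the vertices of each graph into five classes: each of the two blue vertices, the $24$ vertices of the regular part of each cone, and the remaining red vertex. The color of a vertex and its number of neighbors in each class depend only on its class, in the same way in $G$ and $H$. So 1-WL does not separate the graphs, and by induction $U_k(u)$ depends only on the class of $u$. Each $J_i$ has $12$ vertices and $48$ edges. Hence, for every $f$, the two forests $\SMF^+$ become equal once $\rho(C)$ is replaced by $|E(C)|$. By Step 2, MGP agrees for every $f$ and $\Theta$.
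\end{proof}

\subsection{Proofs for Section~\ref{sec:stability}}

For a value $x$ of an ordinal descriptor, let $\varphi^x$ be the \textbf{rounding} to $x$. Its two components send a number to the nearest element of $A_v(x)$ and of $A_e(x)$, respectively. We round down in case of a tie, and use the identity if the set is empty. These maps are non-decreasing. A number at distance less than $\gap(x)/2$ from an element of the set is sent to that element.

Given $(H,g)$, let $g^x$ equal $\varphi^xg$ on the colors and color pairs that occur on vertices and edges of $H$, and equal $g$ elsewhere. Then $D(H,g^x)=D(H,\varphi^xg)$. Moreover, $\|g-g^x\|$ is the largest amount by which rounding moves a vertex or edge value of $(H,g)$.

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Clearly (c) implies (a).

Assume (a). Let $D(G,f)=D(H,g)$, and let $\varphi$ be non-decreasing. For $t>0$, the pair $\varphi_t=\varphi+t\cdot\mathrm{id}$ is strictly increasing, so $D(G,\varphi_tf)=D(H,\varphi_tg)$. As $t\to0$, this common value converges both to $D(G,\varphi f)$ and to $D(H,\varphi g)$. Limits in a Hausdorff space are unique, which gives (b).

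Assume (b). For each value $x$, put $\kappa_x=\min\{1,\gap(x)/2\}$ and
\[
\chi_x(H,g)=\min\big\{\kappa_x,\ \inf\{\|g-g'\|:D(H,g')=x\}\big\}.
\]
This is a truncated distance to a set, so it is $1$-Lipschitz in $g$. Suppose $D(H,g')=x$ and $\|g-g'\|<\kappa_x$. The values of $(H,g')$ lie in $A_v(x)$ and $A_e(x)$, so they are the rounded values of $(H,g)$. Thus $D(H,g^x)=x$ and $\|g-g^x\|\le\|g-g'\|$. It follows that
\[
\chi_x(H,g)=\begin{cases}\min\{\kappa_x,\|g-g^x\|\}&\text{if }D(H,\varphi^xg)=x,\\ \kappa_x&\text{otherwise.}\end{cases}
\]
By (b), the case that applies depends only on $y=D(H,g)$. The number $\|g-g^x\|$ also depends only on $y$, because $y$ determines the value sets. So $\chi_x$ is a function of $y$, and it vanishes exactly when $y=x$. Hence $\delta'(y,y')=\sup_x|\chi_x(y)-\chi_x(y')|$ is a stable pseudometric. Taking $x=y$ shows that it separates points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
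The proof that (a) implies (b) uses continuity only for the graphs $G$ and $H$. So it suffices to violate \eqref{eq:ties} with both equal to the given path. As the colors are distinct, we may prescribe $\alpha$ and $F$ freely. We list their values along the path.

For RePHINE on $P_6$, take
\begin{align*}
f:&\quad \alpha=(1,0,0,0,0,1),\quad F=(2,1,3,1,2),\quad\text{so that }\gamma=(2,1,1,1,1,2);\\
g:&\quad \alpha=(1,0,0,1,0,0),\quad F=(2,1,2,3,1),\quad\text{so that }\gamma=(2,1,1,2,1,1).
\end{align*}
Both diagrams consist of $(0,1,0,1)$ twice, $(0,2,1,2)$ twice, $(0,3,0,1)$ and $(0,\infty,0,1)$. Now let $\varphi_v=0$ and $\varphi_e=\mathrm{id}$, so that each representative has the largest $\gamma$ in its component. The two representatives that meet at time $3$ have $\gamma$-values $2,2$ under $\varphi f$ and $2,1$ under $\varphi g$. The tuple with death time $3$ is therefore $(0,3,0,2)$ in one diagram and $(0,3,0,1)$ in the other.

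For SpectRe on $P_5$, take $F=(1,2,3,1)$ for both filtrations, with $\alpha_f=(1,0,0,0,0)$ and $\alpha_g=(0,0,0,0,1)$. At time $1$, both give the tuples $(0,1,1,1,\{2\})$ and $(0,1,0,1,\{2\})$. From then on, corresponding components have representatives with equal $(\alpha,\gamma)$, so the diagrams are equal. Let $\varphi_v=\mathrm{id}$, and let $\varphi_e(t)=1$ for $t\le2$ and $\varphi_e(t)=t$ for $t>2$. The edge values become $(1,1,3,1)$. The unique tuple with $\alpha=1$ now has spectrum $\{1,3\}$ under $\varphi f$ and $\{2\}$ under $\varphi g$.
\end{proof}

The next two proofs do not use Proposition~\ref{prop:metric}.

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $\eps=\|f-g\|$. For a connected subgraph $C$, the sets $E(C)$ and $\partial C$ and the spectrum $\rho(C)$ do not depend on the filtration. By \eqref{eq:bd}, each of $b(C)$ and $d(C)$ changes by at most $\eps$ between $f$ and $g$, and so does $\alpha(C)$. For $\SMF^+$, taking every $\pi$ to be the identity shows that the two copies of a vertex satisfy $\eta\le\eps$.

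Call $C$ \emph{shared} if it is a node for both filtrations. All leaves are shared. If $C$ is a node for $f$ only, then $d_g(C)\le b_g(C)$, and so
\[
d_f(C)-b_f(C)\le d_g(C)-b_g(C)+2\eps\le2\eps .
\]
Thus $w(C)\le\eps$. The same holds for nodes of $g$ only.

We show by induction on $|E(C)|$ that the two copies of a shared node $C$ are at distance at most $\eps$. In either forest, the descendants of $C$ are the nodes properly contained in $C$. So a shared node is a descendant of $C$ in one forest exactly when it is in the other. Match each shared descendant with itself, and leave the other descendants unmatched. By the induction hypothesis and the bound on $w$, this matching costs at most $\eps$, which completes the induction. The same matching on the full node sets proves the inequality.

For optimality, take $g_e=f_e$ and $g_v=f_v+\eps$. A leaf with the least $\alpha_f$ must be matched to a leaf, at cost at least $\eps$.
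\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Let $\eps=\delta(x,y)<\gap(x)/2$. By Theorem~\ref{thm:stable}, every $g'$ with $T(H,g')=x$ satisfies $\|g-g'\|\ge\eps$. It remains to show that $g'=g^x$ satisfies $T(H,g')=x$ and $\|g-g'\|\le\eps$.

Every node of $x$ has $w\ge\gap(x)/2>\eps$. Indeed, leaves and roots have $w=\infty$, and for any other node $b$ and $d$ are distinct elements of $A_e(x)$. So a matching of cost at most $\eps$ leaves no node on the side of $x$ unmatched.

\smallskip
\noindent\textbf{Claim.} \emph{Let $C$ be a node of $(G,f)$ and $C'$ a node of $(H,g)$ with $\delta(C,C')\le\eps$. Then $C'$ is a node of $(H,g')$, and its labeled subtree there is isomorphic to that of $C$. Moreover, rounding moves each vertex and edge value of $C'$ by at most $\eps$.}

\smallskip
Rounding is non-decreasing, so it commutes with the nonempty maxima and minima in \eqref{eq:bd}. The empty cases, $b=0$ and $d=\infty$, occur for $C'$ exactly when they occur for $C$, since $\delta(C,C')$ is finite. As $b_g(C')$ and $d_g(C')$ are within $\eps$ of $b_f(C)$ and $d_f(C)$, we get
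\begin{equation}\label{eq:rounded}
b_{g'}(C')=b_f(C)<d_f(C)=d_{g'}(C').
\end{equation}
So $C'$ is a node of $(H,g')$. Also $\rho(C')=\rho(C)$. We prove the rest by induction on $|E(C)|$.

Suppose $C$ is a leaf. Then so is $C'$, and $\alpha_g(C')$ is within $\eps$ of $\alpha_f(C)$ and rounds to it. For $\SMF^+$ we must also compare computation trees. For all vertices $u$ of $G$ and $u'$ of $H$, the bound $\eta_k(u,u')\le\eps$ implies that $U_k(u)$ under $f$ equals $U_k(u')$ under $g'$. This follows by induction on $k$: an optimal bijection $\pi$ pairs edges whose values are within $\eps$, and such values agree after rounding. So the leaf labels coincide.

Now suppose $C$ has children $D_1,\dots,D_j$, and put $t=b_f(C)$. A matching of descendants of cost at most $\eps$ sends the children to distinct nodes $D_1',\dots,D_j'\subsetneq C'$ with $\delta(D_i,D'_i)\le\eps$. By induction the claim holds for each pair $(D_i,D_i')$. In particular, $D_i'$ is a node of $(H,g')$, and by \eqref{eq:rounded}
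\[
d_{g'}(D'_i)=d_f(D_i)=t=b_{g'}(C').
\]
By Lemma~\ref{lem:forest}, the $D_i'$ are distinct children of $C'$ in $(H,g')$. By \eqref{eq:size},
\[
\textstyle\sum_i|V(D_i')|=\sum_i|V(D_i)|=|V(C)|=|V(C')|,
\]
so $C'$ has no other children. Hence the two labeled subtrees are isomorphic.

The values on the $D_i'$ move by at most $\eps$ by induction, and this covers all vertices of $C'$. Any other edge $e$ of $C'$ lies in $\partial D_i'$ for some $i$. Therefore
\[
t-\eps\le d_g(D_i')\le F_g(e)\le b_g(C')\le t+\eps ,
\]
and $F_g(e)$ moves by at most $\eps$ as well. This proves the claim.

\smallskip
Take a matching between $x$ and $y$ of cost $\eps$. Roots have $w=\infty$ and are the only nodes with $d=\infty$, so the matching restricts to a bijection between the roots. The roots of $y$ are the components of $H$, which are also the roots for $g'$. Applying the claim to each pair of roots gives $T(H,g')=x$ and $\|g-g'\|\le\eps$.
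\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:metric}]
By induction on $k$, the number $\eta_k(u,u')$ depends only on $U_k(u)$ and $U_k(u')$. So $\delta$ is well defined on labeled forests. Symmetry and $\delta(x,x)=0$ are immediate. If $\delta(x,y)=0$, then $x=y$ by Theorem~\ref{thm:inverse}.

Composing bijections shows that each $\eta_k$, and hence $\eta$, satisfies the triangle inequality. For the node distance, first note that
\begin{equation}\label{eq:w}
w(D)\le w(D')+\delta(D,D').
\end{equation}
Indeed, if $\delta(D,D')$ is finite, then both nodes are leaves or neither is, and their values of $b$ and $d$ differ by at most $\delta(D,D')$.

Let $\delta(C,C')=\eps_1$ and $\delta(C',C'')=\eps_2$ be finite. The three nodes have the same spectrum, and we induct on their common number of edges. Compose optimal matchings of their descendants. A pair matched in the composite costs at most $\eps_1+\eps_2$ by induction. A node unmatched in the composite is either unmatched in its own matching, or its partner in $\Desc(C')$ is unmatched in the other one. By \eqref{eq:w}, it costs at most $\eps_1+\eps_2$. The other terms of Definition~\ref{def:delta} obey the triangle inequality, so $\delta(C,C'')\le\eps_1+\eps_2$. The same composition applies to whole forests.

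To compute $\delta$, process the pairs of nodes in order of increasing number of edges. Spectra are compared exactly through their integer characteristic polynomials. If each forest has at most $N$ nodes, there are at most $N^2+1$ bottleneck problems. After adding a dummy partner for each node, each is a bottleneck assignment problem with at most $2N$ points per side, which takes polynomial time.

The table $\eta_{k+1}$ is likewise obtained from $\eta_k$ by bottleneck assignments. Its entries are non-decreasing in $k$. Each is $0$, $\infty$, or the absolute difference of two edge values. Once the table is unchanged for one round it stays unchanged, so it reaches $\eta$ after polynomially many rounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
(a) With a minimizer $g'$ from Theorem~\ref{thm:inverse}, we have
\[
\delta'(x,y)=\delta'(T(H,g'),T(H,g))\le\|g-g'\|=\delta(x,y).
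\]
Now let $\omega$ be a $\delta$-continuous path on $[0,1]$. Each $\tau\in[0,1]$ has a neighborhood $I_\tau$ on which $\delta'(\omega(\tau),\omega(\cdot))\le\delta(\omega(\tau),\omega(\cdot))$. By Cousin's lemma, there is a partition $0=t_0<\dots<t_n=1$ with points $\tau_i\in[t_{i-1},t_i]\subseteq I_{\tau_i}$. The triangle inequality along $t_0,\tau_1,t_1,\dots,\tau_n,t_n$ bounds $\delta'(\omega(0),\omega(1))$ by the $\delta$-length of $\omega$. So the path metric dominates $\delta'$. It is itself stable, because by Theorem~\ref{thm:stable} the path $t\mapsto T(G,(1-t)f+tg)$ has length at most $\|f-g\|$.

(b) Let $x=T(G,f)$, so that $\gap(x)\ge\sigma$. Suppose the distance is less than $\sigma/2$. Theorem~\ref{thm:inverse} gives $g'$ with $T(H,g')=x$ and $\|f-g'\|<\sigma/2$. Every vertex value of $(H,g')$ is a value of $f_v$, and every edge value is a value of $f_e$. So $g'$ and $f$ agree on $H$, and $T(H,f)=x$, a contradiction.
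\end{proof}

\subsection{Proofs for Section~\ref{sec:gnn}}

Both $\SMF$ and $r$ depend only on the uncolored graph and the vector $\xi=(\alpha,F)\in(0,1)^V\times(0,1)^E$, and they are defined for every such vector. We prove the theorem in this generality. Unrolling \eqref{eq:layer} gives
\begin{equation}\label{eq:unrolled}
s(C)=\sum_{D\in\Desc(C)}\ell(D)\,\psi\big(z(D),s(D),\rho(D)\big),
\end{equation}
and $r$ is the same sum over all nodes. Part (a) uses the linear interpolation argument of \cite{vineyard,st}, and part (b) uses the dimension count of Dym and Gortler \cite{dg}.

\begin{proof}[Proof of Theorem~\ref{thm:vector}(a)]
Fix a linear order on $E$, and let $K$ be the set of vectors $\xi$ for which $F$ is non-decreasing in this order. Let $\mathcal F$ be the forest of all components that arise when the edges are inserted one at a time in this order.

For $\xi\in K$, the edge set of each $G_t$ is an initial segment of the order, so every node belongs to $\mathcal F$. For $C\in\mathcal F$, the number $b(C)$ is the value of the last edge of $C$, or $0$ for a leaf. The number $\bar d(C)$ is the value of the first edge of $\partial C$, or $1$ for a root. Hence $\ell(C)\ge0$, with equality exactly when $C$ is not a node for $\xi$. Terms with $\ell=0$ vanish in \eqref{eq:unrolled}. So running \eqref{eq:layer} on the fixed forest $\mathcal F$ computes $r$ on all of $K$. The first edge of $\partial C$ is the last edge of the parent of $C$, so the numbers $\ell$ along a path from a leaf to a root sum to $1$.

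Take two vectors in $K$. Write $\Delta$ for the difference of a quantity between them, and evaluate $\ell$ at the first. From \eqref{eq:psi} and $\ell\le1$ we get
\[
\|\Delta h(C)\|\le(1+L\ell(C))\sum_{D\text{ child of }C}\|\Delta h(D)\|+a(C),
\]
where $a(C)=(L+M)(|\Delta b(C)|+|\Delta\bar d(C)|)+L|\Delta\alpha(C)|$. Iterating from the roots downward gives
\[
\|\Delta r\|\le\sum_{C\in\mathcal F}a(C)\prod_{C'\in\mathcal F,\ C'\supsetneq C}(1+L\ell(C'))\le\exp(L)\sum_{C\in\mathcal F}a(C).
\]
Each edge is the last edge of exactly one member of $\mathcal F$. It is the first edge of $\partial C$ for at most two members $C$, namely the components containing its endpoints just before it is inserted. So each $|\Delta F(e)|$ is counted at most three times, and the bound holds within $K$.

The segment between two arbitrary vectors splits into finitely many closed pieces, each contained in the set $K$ of some order. The right-hand side of the bound is additive along the segment, so summing over the pieces completes the proof.
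\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vector}(b)]
Equal forests give equal outputs, so only the converse needs proof. Let $\mathcal R$ be the finite set of spectra of connected graphs with at most $N$ vertices. Let $\theta\in\R^m$ list, for each $\rho\in\mathcal R$, the coefficients of a polynomial $p_{\theta,\rho}(z,s)$ of degree at most $2N$ in four real variables. Let $r_\theta$ be the scalar output of \eqref{eq:layer} with $\psi(z,s,\rho)=p_{\theta,\rho}(z,s)$. For a fixed forest, $r_\theta$ is a polynomial in $\theta$.

\smallskip
\textbf{1. Any two distinct forests $x,y$ are separated by some $\theta$.}
The \emph{type} of a node is the isomorphism class of its labeled subtree. At most $2N$ types occur in $x$ and $y$. Number them, and let $j(C)$ be the number of the type of $C$. Put $B=N+1$ and
\[
s^*(C)=\sum_{D\in\Desc(C)}B^{j(D)}.
\]
The base-$B$ digits of $s^*(C)$ give the multiset of types of the descendants of $C$. Among these, the children are the ones with $d(D)=b(C)$. Also $\bar d$ determines $d$, since all edge values are less than $1$. So the triple $(z(C),s^*(C),\rho(C))$ determines the type of $C$, and conversely.

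Polynomials of degree at most $2N$ interpolate arbitrary values at $2N$ distinct points. As $\ell(C)>0$, we can choose $\theta$ with
\[
p_{\theta,\rho(C)}(z(C),s^*(C))=B^{j(C)}/\ell(C)
\]
for all nodes $C$ of $x$ and $y$. By \eqref{eq:unrolled} and induction, $s=s^*$, and the output on either forest is $\sum_CB^{j(C)}$. This number determines the multiset of types of the nodes with $d=\infty$, and hence the forest. So $r_\theta(x)\ne r_\theta(y)$.

\smallskip
\textbf{2. A choice of $k=2N+1$ parameters separates all pairs.}
We use two facts about semialgebraic sets \cite{bcr}. A projection does not increase dimension. If a set projects into a set of dimension at most $n_1$, with fibers of dimension at most $n_2$, then it has dimension at most $n_1+n_2$.

Fix uncolored graphs $G,H$ with $|V|+|E|\le N$. Let $Z$ be the set of pairs of vectors $(\xi,\xi')$ on $G$ and $H$ that give different forests. Membership in $Z$ depends only on the equalities and inequalities between coordinates, so $Z$ is semialgebraic, and $\dim Z\le2N$. The map $(\theta,\xi)\mapsto r_\theta(G,\xi)$ is polynomial on $\R^m\times K$ for each set $K$ from part (a), so it is semialgebraic. Consider
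\[
W=\big\{(\xi,\xi',\theta_1,\dots,\theta_k)\in Z\times\R^{km}:\ r_{\theta_i}(G,\xi)=r_{\theta_i}(H,\xi')\text{ for all }i\big\}.
\]
By Step 1, each fiber of $W$ over $Z$ is the $k$-th power of the zero set of a non-zero polynomial on $\R^m$. Hence $\dim W\le2N+k(m-1)=km-1$, and the projection of $W$ to $\R^{km}$ has measure zero. There are finitely many pairs $G,H$ up to isomorphism. So for almost every $(\theta_1,\dots,\theta_k)$, the map $(r_{\theta_1},\dots,r_{\theta_k})$ separates all distinct forests.

\smallskip
\textbf{3. Normalization.}
Choose such a tuple close enough to $0$ that, on $[0,1]^3\times[-1,1]$, every $p_{\theta_i,\rho}$ is bounded by $1/N$ and has partial derivatives bounded by $1$ in absolute value. Let the $i$-th coordinate of $\psi(z,s,\rho)$ be $p_{\theta_i,\rho}(z,\hat s_i)$, where $\hat s_i$ is $s_i$ clipped to $[-1,1]$. Put $\psi=0$ for $\rho\notin\mathcal R$. Then \eqref{eq:psi} holds with $L=M=1$. On a forest with at most $N$ nodes, \eqref{eq:unrolled} gives $\|s(C)\|\le1$, so the clipping has no effect. Therefore $r=(r_{\theta_1},\dots,r_{\theta_k})$, as required.
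\end{proof}

\end{document}
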